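\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\begin{document}
\title[A telescoping proof for chaotic Boltzmann machines]
{A telescoping proof for chaotic Boltzmann machines with two elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suzuki proved that, under an irrationality condition, every orbit of
a two-element chaotic Boltzmann machine occupies each state with the
prescribed probability. We give a short proof from first principles,
in which one telescoping sum takes the place of equidistribution
on the torus.
\end{abstract}

\maketitle

\section{Introduction}

A chaotic Boltzmann machine \cite{SIHA} is a deterministic sampler
in which each binary variable is switched by a point moving back and
forth in an interval. Simulations indicate that its time averages
reproduce the target distribution for several spin models
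\cite{SIHA,Suzuki2013}. For machines with two elements, this is a theorem
of Suzuki \cite{Suzuki2014,Suzuki2015}.

Suzuki's proof, the only earlier one we know, changes coordinates and time
to obtain a linear flow on a torus. It applies the equidistribution theorem
for irrational rotations \cite{Weyl} on a Poincar\'e section,
lifts the conclusion to the flow, and converts the averages back to
the original time. Montes \cite{Montes} has recently used the same
reduction to a torus. The equidistribution theorem has elementary proofs
(see, e.g., \cite{Miklavc}), but inserting one leaves the other steps in place.

In this note we keep Suzuki's change of time and replace the rest.
We consider the net displacement of one moving point over the times when
the other element is in a given state. This displacement measures the
imbalance between two occupation times, and it is also a sum that
nearly telescopes. The cancellation is the classical one behind the
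bounded remainder intervals of Hecke and Ostrowski \cite{Hecke,Ostrowski}.
Our contribution is to apply it to the machine's own internal state,
which gives the result directly. The only arithmetic needed is the
pigeonhole principle.

\section{Chaotic Boltzmann Machines with Two Elements}

Let $P[s_1,s_2]$ be a probability distribution on $\{0,1\}^2$,
strictly positive so that the equations below make sense.
We write $P[s_i]$ for its marginals and $P[s_i\mid s_{3-i}]$
for its conditional probabilities. Fix functions
$C_1,C_2\colon\{0,1\}\to(0,\infty)$.

Element $i\in\{1,2\}$ has a state $s_i\in\{0,1\}$ and an internal state
$x_i\in[0,1]$. The internal state is continuous in time and obeys
\begin{equation}
\frac{dx_i}{dt}=(1-2s_i)\,\frac{C_i(s_{3-i})}{P[s_i\mid s_{3-i}]},
\label{eq:flow}
\end{equation}
and the state is switched by the rule
\begin{equation}
s_i\leftarrow x_i\qquad\text{whenever}\qquad x_i\in\{0,1\}.
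\label{eq:switch}
\end{equation}
The rule also applies at $t=0$, and to both elements if they reach
endpoints together. Between two of its switches, an element must cross
$[0,1]$ at bounded speed, so the motion is defined for all $t\ge0$. Put
\[
R_i(s_i)=C_{3-i}(s_i)P[s_i],\qquad L_i=R_i(0)+R_i(1),
\]
and let $T_{ab}$ be the amount of time in $[0,T]$ during which
$(s_1,s_2)=(a,b)$.

\begin{prop}[Suzuki]
Suppose that $L_2/L_1$ is irrational. Then, for every initial value in
$\{0,1\}^2\times[0,1]^2$ and every $(a,b)\in\{0,1\}^2$,
\[
\lim_{T\to\infty}\frac{T_{ab}}{T}=P[a,b].
\]
\end{prop}

\section{Proof: A Telescoping Sum}

Set $u_{ab}=T_{ab}/P[a,b]$. The $P$-weighted mean of these four numbers
is exactly $T$, so it suffices to show that they differ from one another
by $o(T)$. The hypothesis is symmetric in the two elements, so we need
only show that $u_{a0}-u_{a1}=o(T)$ for each $a$; exchanging the elements
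then gives $u_{0b}-u_{1b}=o(T)$ for each $b$.

Fix $a$. By the definition of $R_i$, Eq.~(\ref{eq:flow}) reads
\[
\frac{dx_i}{dt}=(1-2s_i)\,\frac{R_{3-i}(s_{3-i})}{P[s_1,s_2]}.
\]
Hence the net displacement of $x_2$ over the times in $[0,T]$ at which
$s_1=a$ is
\[
D=R_1(a)\,(u_{a0}-u_{a1}),
\]
and our task is to prove that $D=o(T)$.

Introduce Suzuki's clock $\tau$, starting from $0$ and running at the rate
\[
\frac{d\tau}{dt}=\frac{R_1(s_1)R_2(s_2)}{P[s_1,s_2]},
\qquad\text{so that}\qquad
\frac{dx_i}{d\tau}=\frac{1-2s_i}{R_i(s_i)}.
\]
The rate takes at most four values, all positive.
On this clock, $x_i$ alternately rises for a duration $R_i(0)$ and falls
for a duration $R_i(1)$, regardless of the other element.
Thus $x_2=f(\tau)$ for a continuous function
$f\colon\mathbb R\to[0,1]$ of period $L_2$. Likewise, the complete
visits of $s_1$ to $a$ last for $R_1(a)$ and begin at clock times
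$\theta_k=\theta_0+kL_1$, $k\ge0$. Up to time $T$ there are $N=O(T)$
complete visits and at most two incomplete ones. During any one visit,
the net displacement of $x_2$ lies in $[-1,1]$. Therefore
\begin{equation}
|D|\le 2+\Biggl|\sum_{k=0}^{N-1}
\bigl(f(\theta_k+R_1(a))-f(\theta_k)\bigr)\Biggr|.
\label{eq:sum}
\end{equation}

The positive multiples of $L_1$ are dense in the circle
$\mathbb R/L_2\mathbb Z$ (Kronecker). Indeed, they are distinct by
irrationality, so some two of them, $jL_1$ and $j'L_1$ with $j<j'$,
are as close as we please; the positive multiples of $(j'-j)L_1$
then go around the circle in equally small nonzero steps.
Given $\varepsilon>0$, the uniform continuity of $f$ thus lets us choose
an integer $m\ge1$, independent of $T$, with $mL_1$ so close to $R_1(a)$
modulo $L_2$ that
\[
\bigl|f(\theta_k+R_1(a))-f(\theta_{k+m})\bigr|\le\varepsilon
\qquad\text{for all }k.
\]
In words, $x_2$ ends the $k$th visit almost where it begins the
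$(k+m)$th. Up to an error of at most $N\varepsilon$,
the sum in (\ref{eq:sum}) is therefore
\[
\sum_{k=0}^{N-1}\bigl(f(\theta_{k+m})-f(\theta_k)\bigr)
=\sum_{k=0}^{m-1}\bigl(f(\theta_{N+k})-f(\theta_k)\bigr)\in[-m,m].
\]
So $|D|\le 2+m+N\varepsilon$. Since $N=O(T)$ and $\varepsilon$ is
arbitrary, $D=o(T)$. This proves the proposition. \qed

\section{Concluding Remarks}

The proof never computes a time average on the auxiliary clock.
A net displacement does not depend on how time is parametrized,
so $D$ can be expressed through occupation times in $t$ and estimated
in $\tau$, with no averages to convert back.
The relation $u_{a0}-u_{a1}=o(T)$ says that the orbit asymptotically has
the correct conditional distribution of $s_2$ given $s_1=a$.
As in Gibbs sampling, the conditional distributions then determine
the joint one.

Irrationality is used only to choose $m$, but it cannot simply be omitted.
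If $P$ is uniform, $C_1=C_2\equiv1$, and the two elements start identically,
then $s_1=s_2$ forever.

Like Suzuki's argument, ours is specific to two elements.
It needs a clock on which the elements decouple, and we make no claim
about larger machines.

\end{document}
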